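# Simultaneous minimal point theorems and variational principles for set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal point theorem of Tammer and Zălinescu gives one minimal point for one ordered subset of a product $X\times Y$, where $X$ is a complete metric space. We extend it to any finite weighted family of such problems on the same $X$, assuming only that each problem separately satisfies the original hypotheses. For every $k$ there are at most $2k$ points of $X$ with the following property. Each problem descends to one of them or keeps its initial location, and afterwards no point of $X$ improves problems of total weight more than $9.8217/k$. The bound does not depend on the number of problems, and the order $1/k$ is optimal. For finitely many lower semicontinuous scalar functions bounded from below, $k$ points suffice, and the best bound equals the corresponding constant for finite elections. For separable $X$ we obtain the order $1/k$ for measurable families of such functions.

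**Key words.** Ekeland's variational principle, minimal points in product spaces, multifunction, total preorder, Condorcet winning set

**Mathematics subject classification.** 49J53, 58E30, 90C29, 91B14

## 1 Introduction

Ekeland's variational principle (EVP) [5] has a form for subsets of a product space, developed in [9]. Tammer and Zălinescu [16] extended that form to set-valued perturbations. We begin by recalling their main result.

Throughout, $(X,d)$ is a complete metric space. Let $Y$ be a real topological vector space and $K\subset Y$ a proper convex cone with dual cone $K^+$. Let $F:X\times X\rightrightarrows K$ satisfy:

(F1) $0\in F(x,x)$ for all $x\in X$;

(F2) $F(x_1,x_2)+F(x_2,x_3)\subset F(x_1,x_3)+K$ for all $x_1,x_2,x_3\in X$;

(F3) for some $z^*\in K^+$ and all $\delta>0$, $\ \eta(\delta):=\inf\{z^*(v)\mid v\in F(x,x'),\ d(x,x')\ge\delta\}>0$.

Write $(x_1,y_1)\preceq_F(x_2,y_2)$ if $y_2\in y_1+F(x_1,x_2)+K$. Write $(x_1,y_1)\preceq_{F,z^*}(x_2,y_2)$ if the two pairs are equal, or if $(x_1,y_1)\preceq_F(x_2,y_2)$ and $z^*(y_1)<z^*(y_2)$. For a nonempty set $A\subset X\times Y$ consider the condition

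(H1) if $((x_n,y_n))\subset A$ is $\preceq_F$-decreasing and $x_n\to x$, then some $(x,y)\in A$ satisfies $(x,y)\preceq_F(x_n,y_n)$ for all $n$.

We say that the *hypotheses (TZ)* hold if (F1)–(F3) and (H1) hold and $z^*$ is bounded from below on $\operatorname{Pr}_Y(A)$. By [16, Th. 1], every point of $A$ then lies above a $\preceq_{F,z^*}$-minimal point of $A$.

Later work weakened the hypotheses or treated more general orders; see [8], [12], [13], [14] and the unifying paper of Hamel and Zălinescu [10]. The conclusion remains the existence of a minimal element for one order. This says little when there are many criteria. Take $X=\mathbb Z/m\mathbb Z$ with the discrete metric and $f_i(x)=2((x-i)\bmod m)$ for $i\in\mathbb Z/m\mathbb Z$. Whichever $\bar x$ is chosen, the competitor $x=\bar x-1$ satisfies $f_i(x)+d(x,\bar x)<f_i(\bar x)$ for $m-1$ of the $m$ criteria. Applying the EVP to each criterion separately avoids this, but uses $m$ points.

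We show that a number of points independent of $m$ is enough to make the fraction of improvable criteria small.

* Theorem 2 strengthens the conclusion for one problem. Under (TZ), the order extends to a single total preorder that has a least element over every closed subset of $X$ meeting $\operatorname{Pr}_X(A)$.
* Theorem 3, the main result, treats any finite family of problems, each satisfying (TZ). With $2k$ points besides the initial ones, no competitor improves a fraction of the problems larger than the constant $\alpha_k=O(1/k)$ defined below. For one problem this gives [16, Th. 1].
* Theorem 7 replaces $2k$ by $k$ for finitely many lower semicontinuous (l.s.c.) scalar functions bounded from below. There the constant $\alpha_k$ is best possible.
* Theorem 8 treats measurable families of such functions when $X$ is separable.

Theorems 2 and 3 are proved under condition (C′0) of [10], which needs no linear structure and is more general than (TZ).

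The constant $\alpha_k$ comes from the theory of Condorcet winning sets, introduced in [6]. It is the least $\alpha$ with the following property. For every finite set $S\neq\emptyset$, every finite family $(<_i)_{i\in I}$ of linear orders on $S$ and every probability $\mu$ on $I$, there are $c_1,\dots,c_k\in S$, not necessarily distinct, such that
$$\mu\{i\mid x<_i c_j\ \text{ for } j=1,\dots,k\}\le\alpha\qquad\forall x\in S. \tag{1}$$
That $\alpha_k=O(1/k)$ follows from the work of Jiang, Munagala and Wang [11]. We use the estimates
$$\frac2{k+1}\le\alpha_k\le\frac{9.8217}{k},\qquad \alpha_k\le\min_{0\le\beta\le1}\big(\beta+(1-\beta)^k\big). \tag{2}$$
The first two are in [3, App. B and Th. 2], and the last is [15, Th. 1]. They are stated there for uniform $\mu$; repeating orders gives rational weights, and continuity gives arbitrary ones. In particular $\alpha_2\le3/4$ and $\alpha_5<1/2$. Any better estimate of $\alpha_k$, such as the one reported in [4], carries over to Theorems 3 and 7.

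These results concern finite sets $S$. For infinite $S$ they fail, already for a single linear order without a least element. Our contribution is to show that the hypotheses of the minimal point theorem can replace finiteness, with no compactness assumption and no change in the perturbation. We know of no earlier variational principle of this kind.

## 2 Minimal points in product spaces

Let $Z$ be a set, let $A\subset X\times Z$ be nonempty, and let $\pi$ be the projection onto $X$. Let $\preceq$ be a preorder on $A$, and let $\varphi:A\to\mathbb R$ be nondecreasing with respect to $\preceq$. We call $(A,\preceq,\varphi)$ an *admissible problem* on $X$ if

(H) for every $\preceq$-decreasing sequence $(a_n)\subset A$ there is $w\in A$ such that $\pi a_n\to\pi w$ and $w\preceq a_n$ for all $n$.

This is condition (C′0) of [10]. We say that $a'$ *improves* $a$, and write $a'\prec a$, if
$$a'\preceq a\quad\text{and}\quad(\pi a',\varphi(a'))\ne(\pi a,\varphi(a)).$$
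Every section $\{a\in A\mid a\preceq a^0\}$ of an admissible problem is again admissible.

**Proposition 1** *Assume (TZ) and put $\varphi(x,y):=z^*(y)$. Then $(A,\preceq_{F,z^*},\varphi)$ is admissible. Moreover, $a'\prec a$ if and only if $a'\preceq_{F,z^*}a$ and $a'\ne a$.*

Proof. The second assertion follows from the definition of $\preceq_{F,z^*}$. Let $((x_n,y_n))\subset A$ be $\preceq_{F,z^*}$-decreasing. If it is eventually constant, its final value serves as $w$.

Otherwise $z^*(y_n)$ decreases to some $\gamma\in\mathbb R$, and $\gamma<z^*(y_n)$ for all $n$. If $m>n$ and $d(x_m,x_n)\ge\delta$, then $z^*(y_n)-z^*(y_m)\ge\eta(\delta)>0$. Hence $(x_n)$ is Cauchy and has a limit $x$. The point $w=(x,y)$ given by (H1) satisfies $z^*(y)\le\gamma$, so $w\preceq_{F,z^*}(x_n,y_n)$ for all $n$. □

The next theorem passes from decreasing sequences to arbitrary subsets of $A$.

**Theorem 2** *Let $(A,\preceq,\varphi)$ be an admissible problem on $X$. There is a total preorder $\sqsubseteq$ on $A$ such that:*

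(a) *$a'\preceq a$ implies $a'\sqsubseteq a$;*

(b) *$a\sqsubseteq a'\sqsubseteq a$ implies $\pi a=\pi a'$ and $\varphi(a)=\varphi(a')$;*

(c) *every nonempty $B\subset A$ has a $\sqsubseteq$-lower bound $w\in A$ such that*
$$\forall\varepsilon>0\ \ \exists b\in B\ \ \forall b'\in B:\quad b'\sqsubseteq b\ \Rightarrow\ d(\pi b',\pi w)\le\varepsilon .$$

*In particular, for every closed $S\subset X$ meeting $\pi(A)$, the set $A_S:=A\cap(S\times Z)$ has a $\sqsubseteq$-least element, and no element of $A_S$ improves it.*

Proof. Replacing $\varphi$ by $\arctan\varphi$, we may assume that $\varphi$ is bounded. Put
$$D(a,a'):=d(\pi a,\pi a')+|\varphi(a)-\varphi(a')|.$$
By (H), every $\preceq$-decreasing sequence is Cauchy for this pseudometric.

For $l\ge1$ write $a'\lhd_l a$ if there is $v\in A$ with $a'\preceq v\preceq a$ and $D(a',v)>2^{-l}$. There is no sequence with $a_{n+1}\lhd_l a_n$ for all $n$: inserting the corresponding points $v$ would give a decreasing sequence that is not $D$-Cauchy. So $\lhd_l$ is well founded and has an ordinal rank function
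$$\rho_l(a):=\sup\{\rho_l(a')+1\mid a'\lhd_l a\}.$$
If $a'\preceq a$, every $\lhd_l$-predecessor of $a'$ is one of $a$. If in addition $D(a',a)>2^{-l}$, then $a'\lhd_l a$. Therefore
$$a'\preceq a\ \Rightarrow\ \rho_l(a')\le\rho_l(a),\ \text{ with equality only if } D(a',a)\le2^{-l}. \tag{3}$$

Fix a well-ordering of $A$. For $a\in A$ define $t_l(a)$ recursively as the first $t\in A$ such that
$$a\preceq t\preceq t_{l-1}(a),\qquad\rho_l(t)=\rho_l(a). \tag{4}$$
For $l=1$ the condition involving $t_0(a)$ is omitted. The choice $t=a$ always satisfies (4), so $t_l(a)$ exists. By (3),
$$D(a,t_l(a))\le2^{-l}. \tag{5}$$
Define the *code* of $a$ by $\kappa(a):=\big((\rho_l(a),t_l(a))\big)_{l\ge1}$. Order the pairs lexicographically, which well-orders them, and order sequences of pairs lexicographically. Set $a'\sqsubseteq a$ if $\kappa(a')\le\kappa(a)$. This is a total preorder, and (5) gives (b).

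*Claim.* Let $\sigma=((r_l,t_l))_{l\ge1}$, where $(t_l)\subset A$ is $\preceq$-decreasing and $r_l=\rho_l(t_l)$. If $w\in A$ and $w\preceq t_l$ for all $l$, then $\kappa(w)\le\sigma$.

Indeed, suppose that $\kappa(w)$ and $\sigma$ agree before position $l$. By (3), $\rho_l(w)\le r_l$. In case of equality, $t_l$ satisfies (4) for $a=w$, so $t_l(w)$ does not come after $t_l$. Thus the $l$-th term of $\kappa(w)$ is at most that of $\sigma$, and the claim follows. Taking $\sigma=\kappa(a)$ and $w=a'$ gives (a).

For (c), put $B_0:=B$. Let $(r_l,t_l)$ be the least $l$-th term among the codes of elements of $B_{l-1}$, and let $B_l\subset B_{l-1}$ consist of the elements attaining it. The sequence $\sigma=((r_l,t_l))$ satisfies $\sigma\le\kappa(b)$ for all $b\in B$. Each finite initial part of $\sigma$ is an initial part of a code, so $(t_l)$ is decreasing and $r_l=\rho_l(t_l)$.

Let $w$ be given by (H) for $(t_l)$. By the claim, $w$ is a $\sqsubseteq$-lower bound of $B$. If $b\in B_l$, $b'\in B$ and $b'\sqsubseteq b$, then $\sigma\le\kappa(b')\le\kappa(b)$, and so $b'\in B_l$. By (5),
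$$d(\pi b',\pi w)\le2^{-l}+d(\pi t_l,\pi w).$$
The right side tends to $0$, which proves (c).

Finally take $B=A_S$. By (c), $\pi w\in\operatorname{cl}S=S$, so $w$ is a least element of $A_S$. By (a) and (b), no element of $A_S$ improves it. □

**Remark 1** The minimal points so obtained are consistent. If $S'\subset S$ are closed and a least element of $A_S$ lies in $A_{S'}$, it is also least in $A_{S'}$. Linear orders in which every nonempty closed set has a first element were constructed for zero-dimensional complete metric spaces by Engelking, Heath and Michael [7]. Here $X$ is arbitrary and a given preorder has to be extended.

**Remark 2** With $\varphi=0$, admissibility also covers [16, Th. 4], where no functional $z^*$ is available. There $F(x,x')=d(x,x')H$ with $H\subset K$ convex and $0\notin\operatorname{cl}(H+K)$, and $\operatorname{Pr}_Y(A)\subset B+K$ with $B$ bounded. Condition (H1) holds by [16, Prop. 3]. A decreasing sequence with $(x_n)$ not Cauchy would have a subsequence with consecutive distances at least some $\delta>0$. This would give $(p\delta)^{-1}(y_{n_0}-b_p)\in H+K$ with $b_p\in B$ for all $p\ge1$, contradicting $0\notin\operatorname{cl}(H+K)$.

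## 3 Simultaneous minimal points

We now consider several problems. They share the space $X$, but their second factors, cones, perturbations and functionals may be unrelated.

**Theorem 3** *Let $\mu$ be a probability on a finite set $I$. For $i\in I$ let $(A_i,\preceq_i,\varphi_i)$ be an admissible problem on $X$, and let $a_i^0\in A_i$. For every $k\ge1$ there are a set $C\subset X$ with $|C|\le2k$ and elements $\bar a_i\in A_i$ such that*
$$\bar a_i\preceq_i a_i^0,\qquad\pi\bar a_i\in C\cup\{\pi a_i^0\}\qquad\forall i\in I, \tag{6}$$
$$\mu\{i\mid\exists a\in A_i:\ \pi a=x,\ a\prec_i\bar a_i\}\le\alpha_k\qquad\forall x\in X. \tag{7}$$
*In particular, this holds for the orders $\preceq_{F_i,z_i^*}$ when each problem satisfies (TZ).*

For the proof, say that a linear order $<$ on $X$ has *property (R)* if every nonempty $U\subset X$ has a lower bound $u^*\in X$ such that
$$\forall\varepsilon>0\ \ \exists u\in U\ \ \forall u'\in U:\quad u'\le u\ \Rightarrow\ d(u',u^*)\le\varepsilon. \tag{8}$$

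**Lemma 4** *Let $(<_i)_{i\in I}$ be finitely many linear orders on $X$ with property (R), and let $\mu$ be a probability on $I$. For every $k\ge1$ there is a nonempty $C\subset X$ with $|C|\le2k$ such that*
$$\mu\{i\mid x<_i c\ \ \forall c\in C\}\le\alpha_k\qquad\forall x\in X.$$

Proof. For each nonempty finite $S\subset X$ choose $c_1^S,\dots,c_k^S\in S$ satisfying (1) with $\alpha=\alpha_k$. On the family of these sets $S$, fix an ultrafilter containing $\{S\mid x\in S\}$ for every $x\in X$. "Almost all" refers to this ultrafilter. Put
$$L_{ij}:=\{x\in X\mid x<_i c_j^S\text{ for almost all }S\}.$$
This is an initial segment for $<_i$. Given $x$, a single $S\ni x$ satisfies $x<_ic_j^S$ for all the finitely many pairs $(i,j)$ with $x\in L_{ij}$. Hence
$$\mu\{i\mid x\in L_{i1}\cap\dots\cap L_{ik}\}\le\alpha_k\qquad\forall x\in X. \tag{9}$$

Fix $j$. We find two points $b_j,b_j'$ such that
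$$[\,x<_ib_j\ \text{ and }\ x<_ib_j'\,]\ \Rightarrow\ x\in L_{ij}\qquad\forall i\in I,\ x\in X. \tag{10}$$
Let $I_j$ be the set of those $i$ for which $c_j^S\in L_{ij}$ for almost all $S$. Since $I_j$ is finite, some $b_j=c_j^S$ belongs to $L_{ij}$ for all $i\in I_j$. This gives (10) for $i\in I_j$. If $I_j=I$, put $b_j':=b_j$.

Now let $i\notin I_j$ and $U:=X\setminus L_{ij}$. Then $c_j^S\in U$ for almost all $S$. Moreover, for each $u\in U$ we have $c_j^S\le_i u$ for almost all $S$, by the definition of $L_{ij}$. By (8), the points $c_j^S$ converge along the ultrafilter to a $<_i$-lower bound of $U$. The limit is unique, so it is the same point $b_j'$ for all $i\notin I_j$. If $x<_ib_j'$, then $x\notin U$. This proves (10).

By (9) and (10), the set $C:=\{b_1,b_1',\dots,b_k,b_k'\}$ has the required property. □

Proof of Theorem 3. Let $A_i^0:=\{a\in A_i\mid a\preceq_i a_i^0\}$ and $X_i:=\pi(A_i^0)$. Let $\sqsubseteq_i$ be the total preorder on $A_i^0$ from Theorem 2. For $x\in X_i$ choose a least element $m_i(x)$ of $\{a\in A_i^0\mid\pi a=x\}$; it exists because $\{x\}$ is closed. For $x,x'\in X_i$ set
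$$x\le_i x'\iff m_i(x)\sqsubseteq_i m_i(x').$$
By Theorem 2(b) this is a linear order on $X_i$. Extend it to $X$ by well-ordering $X\setminus X_i$ and placing this set after $X_i$.

The order has property (R). If a nonempty set $U$ misses $X_i$, take $u^*:=\min U$. Otherwise apply Theorem 2(c) to $B:=m_i(U\cap X_i)$ and put $u^*:=\pi w$. Since $m_i(u^*)\sqsubseteq_i w$, the point $u^*$ is a lower bound of $U$. Condition (8) follows from (c), because $X_i$ is an initial segment.

Take $C$ from Lemma 4. Let $\bar x_i$ be the $<_i$-least point of $C\cup\{\pi a_i^0\}$. Then $\bar x_i\in X_i$, and $\bar a_i:=m_i(\bar x_i)$ satisfies (6).

Suppose that $a\in A_i$, $\pi a=x$ and $a\prec_i\bar a_i$. Then $a\in A_i^0$, and $a$ is strictly below $\bar a_i$ for $\sqsubseteq_i$ by Theorem 2(a),(b). Since $m_i(x)\sqsubseteq_i a$, we get $x<_i\bar x_i\le_i c$ for all $c\in C$. So (7) follows from Lemma 4. □

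**Remark 3** Let $I$ be a singleton and $k=2$. As $\alpha_2<1$, (7) says that nothing improves $\bar a_i$. By Proposition 1, under (TZ) this is exactly [16, Th. 1].

The order $1/k$ cannot be improved, even for scalar problems on finite spaces.

**Proposition 5** *Let $k\ge1$ and $\alpha<\alpha_k$. There are a finite metric space $X$, a point $x_0\in X$, finitely many functions $f_i:X\to\mathbb R$ and a probability $\mu$ on their index set with the following property. Whenever $|C|\le k$ and $\bar x_i\in C\cup\{x_0\}$ for all $i$, some $x\in X$ satisfies*
$$\mu\{i\mid f_i(x)+d(x,\bar x_i)<f_i(\bar x_i)\}>\alpha .$$

Proof. Take $S$, $(<_i)$ and $\mu$ for which (1) fails for every choice of $c_1,\dots,c_k$. Add a new point $x_0$, placed last in all the orders, and give $X:=S\cup\{x_0\}$ the discrete metric. Let $f_i(x)$ be twice the position of $x$ in $<_i$. Then $x<_ic$ implies $f_i(x)+d(x,c)<f_i(c)$. Now use the failure of (1) for a list $c_1,\dots,c_k\in S$ containing $C\cap S$. □

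The graphs of these functions satisfy (TZ) with $K=\mathbb R_+$ and $F(x,x')=\{d(x,x')\}$. So the best bound in (7) lies between $\alpha_{2k}\ge2/(2k+1)$ and $\alpha_k\le9.8217/k$. We do not know whether $2k$ can be replaced by $k$ in the full generality of Theorem 3.

**Remark 4** For the existence of one minimal point, it is enough that decreasing sequences have Cauchy projections and have some lower bound. This is [10, Th. 3.7], a consequence of the Brézis–Browder principle [2]. Theorem 3 is false under this weaker assumption.

Take the compact set $X=\{-m,\dots,-1,0\}\cup\{1/n\mid n\ge1\}\subset\mathbb R$, and let $Z$ be a singleton. For $i=1,\dots,m$ let $A_i=\{-i\}\cup\{1/n\mid n\ge1\}$ carry the usual order, with $\varphi_i=0$ and $a_i^0=1$. Decreasing sequences in $A_i$ are Cauchy and have the lower bound $-i$. If (6) holds, at most $|C|$ indices have $\bar a_i=-i$. All the others are improved by $1/n$ for large $n$. For uniform $\mu$ their weight is at least $1-|C|/m$. Thus it is essential that the lower bound in (H) and (H1) lies over the limit point.

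## 4 EVP type results

For set-valued functions, Theorem 3 takes the following form.

**Corollary 6** *Let $\mu$ be a probability on a finite set $I$. For $i\in I$ let $\Gamma_i:X\rightrightarrows Y_i$ be such that $\operatorname{gph}\Gamma_i$ satisfies (TZ) with data $K_i,F_i,z_i^*$. Let $x_0\in X$ and $y_i^0\in\Gamma_i(x_0)$. For every $k\ge1$ there are $(\bar x_i,\bar y_i)\in\operatorname{gph}\Gamma_i$, with at most $2k+1$ distinct points among the $\bar x_i$, such that*
$$y_i^0\in\bar y_i+F_i(\bar x_i,x_0)+K_i\qquad\forall i\in I,$$
$$\mu\{i\mid x\ne\bar x_i,\ \ \bar y_i\in\Gamma_i(x)+F_i(x,\bar x_i)+K_i\}\le\alpha_k\qquad\forall x\in X .$$

Proof. Apply Theorem 3 with $a_i^0=(x_0,y_i^0)$. If $(x,y)\preceq_{F_i}(\bar x_i,\bar y_i)$ and $x\ne\bar x_i$, then $z_i^*(y)<z_i^*(\bar y_i)$ by (F3). So every such $(x,y)\in\operatorname{gph}\Gamma_i$ improves $(\bar x_i,\bar y_i)$, and (7) applies. □

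Since $\alpha_5<1/2$, eleven points always suffice to prevent any competitor from improving half of the total weight.

In Ekeland's original setting the factor $2$ can be removed, and the result is then exact. The proof uses successive perturbations in the manner of Borwein and Preiss [1].

**Theorem 7** *Let $\mu$ be a probability on a finite set $I$. For $i\in I$ let $f_i:X\to\mathbb R\cup\{+\infty\}$ be l.s.c., bounded from below and finite at $x_0$. For every $k\ge1$ there are $C\subset X$ with $|C|\le k$ and points $\bar x_i\in C\cup\{x_0\}$ such that*
$$f_i(\bar x_i)+d(\bar x_i,x_0)\le f_i(x_0)\qquad\forall i\in I,$$
$$\mu\{i\mid x\ne\bar x_i,\ \ f_i(x)+d(x,\bar x_i)\le f_i(\bar x_i)\}\le\alpha_k\qquad\forall x\in X .$$
*For no $k$ can $\alpha_k$ be replaced by a smaller constant.*

Proof. The last assertion is Proposition 5. The sets $S_i:=\{x\mid f_i(x)+d(x,x_0)\le f_i(x_0)\}$ are closed and bounded. If $x'\in S_i$ and $f_i(x)+d(x,x')\le f_i(x')$, then $x\in S_i$. So we may assume that $X=\bigcup_iS_i$, which is bounded.

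Put $g_i:=f_i$ on $S_i$ and $g_i:=f_i(x_0)+\operatorname{diam}X+1$ elsewhere. The map $g=(g_i):X\to\mathbb R^I$ is bounded and has l.s.c. components. Inequalities in $\mathbb R^I$ are coordinatewise, and $\mathbf 1:=(1,\dots,1)$.

Let $\varepsilon_n:=2^{-n-1}$ and $g^0:=g$. We construct nonempty finite sets $Q_n$ ($n\ge1$) and bounded maps $g^n:=g^{n-1}+\varepsilon_nd(\cdot,Q_n)\mathbf 1$ such that
$$\forall x\in X\ \ \exists u\in Q_n:\quad g^{n-1}(u)\le g^{n-1}(x)+2^{-n}\varepsilon_n\mathbf 1, \tag{11}$$
$$Q_{n+1}\subset V_n:=\{x\mid d(x,Q_n)\le2^{-n}\}. \tag{12}$$
The set $Q_1$ exists because $g(X)$ is totally bounded. Suppose that $Q_n$ satisfies (11). If $x\notin V_n$, the point $u\in Q_n\subset V_n$ from (11) satisfies $g^n(u)\le g^n(x)$. Hence every value of $g^n$ lies above a value taken on $V_n$. We can therefore take for $Q_{n+1}$ a finite subset of $V_n$ whose image is a $2^{-n-1}\varepsilon_{n+1}$-net of $g^n(V_n)$ in the maximum norm.

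By (12), $\bigcup_nQ_n$ is totally bounded, so its closure $Q$ is compact. The maps $g^n$ converge uniformly to $h:=g+P\mathbf 1$, where $P:=\sum_n\varepsilon_nd(\cdot,Q_n)$ is $\frac12$-Lipschitz. Taking a cluster point of the points $u$ in (11) and using lower semicontinuity, we get
$$\forall x\in X\ \ \exists u\in Q:\quad h(u)\le h(x). \tag{13}$$

Order each nonempty finite $S\subset Q$ by the values of $h_i$, breaking ties arbitrarily, and choose $c_1^S,\dots,c_k^S$ as in (1) with $\alpha=\alpha_k$. Along an ultrafilter as in Lemma 4, with $Q$ in place of $X$, the points $c_j^S$ converge to some $c_j\in Q$. Put $C:=\{c_1,\dots,c_k\}$. If $h_i(x)<h_i(c_j)$, lower semicontinuity gives $h_i(x)<h_i(c_j^S)$ for almost all $S$. Hence
$$\mu\{i\mid h_i(x)<\min\nolimits_Ch_i\}\le\alpha_k \tag{14}$$
for $x\in Q$, and by (13) for all $x\in X$.

Let $\bar x_i$ minimize $h_i$ on $C\cup\{x_0\}$. Outside $S_i$ we have $h_i>h_i(x_0)$, so $\bar x_i\in S_i$. If $x\ne\bar x_i$ and $f_i(x)+d(x,\bar x_i)\le f_i(\bar x_i)$, then $x\in S_i$ and
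$$h_i(x)\le h_i(\bar x_i)-\tfrac12d(x,\bar x_i)<\min\nolimits_Ch_i .$$
The conclusion follows from (14). □

**Remark 5** Let $f:X\to\mathbb R^m$ have l.s.c. components bounded from below, with $K=\mathbb R^m_+$ and $F(x,x')=\{d(x,x')\mathbf 1\}$. Then [16, Th. 1] gives a point at which no competitor improves all $m$ coordinates. By Theorem 7, the coordinates can be distributed among $x_0$ and five further points so that every competitor improves fewer than half of them, whatever $m$ is.

## 5 Ekeland's variational principle for measurable families

Lemma 4 uses the finiteness of $I$. For scalar functions on a separable space, another argument handles an arbitrary probability space of criteria.

**Theorem 8** *Assume that $X$ is separable and $(\Omega,\Sigma,\mu)$ is a probability space. Let $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ be such that $f(\cdot,x)$ is measurable for every $x$. Suppose that, for every $\omega$, the function $f(\omega,\cdot)$ is l.s.c., bounded from below and finite at $x_0$. For every $\alpha\in(0,1)$ there are $C\subset X$ with $|C|\le40/\alpha$ and a measurable map $\bar x:\Omega\to C\cup\{x_0\}$ such that*
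$$f(\omega,\bar x(\omega))+d(\bar x(\omega),x_0)\le f(\omega,x_0)\qquad\forall\omega\in\Omega,$$
$$\mu\{\omega\mid x\ne\bar x(\omega),\ \ f(\omega,x)+d(x,\bar x(\omega))\le f(\omega,\bar x(\omega))\}\le\alpha\qquad\forall x\in X .$$

We first prove a measurable substitute for Theorem 2. Put $S_\omega:=\{x\mid f(\omega,x)+d(x,x_0)\le f(\omega,x_0)\}$.

**Lemma 9** *Under the assumptions of Theorem 8 there is $r:\Omega\times X\to[0,1]$ such that:*

(i) *$r(\cdot,x)$ is measurable for every $x$;*

(ii) *if $(r(\omega,x_j))_j$ is strictly decreasing, then $(x_j)$ converges to a point $x$ with $r(\omega,x)\le\inf_jr(\omega,x_j)$;*

(iii) *$r(\omega,x)<1$ if and only if $x\in S_\omega$;*

(iv) *if $x'\in S_\omega$, $x\ne x'$ and $f(\omega,x)+d(x,x')\le f(\omega,x')$, then $r(\omega,x)<r(\omega,x')$.*

Proof. Let $(u_n)_{n\in\mathbb N}$ be dense in $X$. For $l\ge1$ and $(m,n)\in\mathbb Z\times\mathbb N$ consider the closed set
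$$L_\omega(l,m,n):=\{x\in S_\omega\mid f(\omega,x)\le2^{-l}m,\ \ f(\omega,x)+d(x,u_n)\le2^{-l}(m+1)\}.$$
For $x\in S_\omega$ let $\kappa_l(\omega,x)$ be the lexicographically least pair $(m,n)$ with $x\in L_\omega(l,m,n)$. By density it exists and has $m=\lceil2^lf(\omega,x)\rceil$. Consequently $d(x,u_n)<2^{1-l}$. Order the codes $\kappa=(\kappa_l)_{l\ge1}$ lexicographically.

Enumerate the nonempty finite sequences in $\mathbb Z\times\mathbb N$ as $e_1,e_2,\dots$. For an infinite sequence $\sigma$, let $\chi(\sigma)$ be the sum of $3^{-j}$ over those $j$ for which $e_j$ is lexicographically at most the initial part of $\sigma$ of the same length. The map $\chi$ is Borel and strictly increasing, with values in $[0,\frac12]$. Set $r(\omega,x):=\chi(\kappa(\omega,x))$ for $x\in S_\omega$, and $r(\omega,x):=1$ otherwise. Then (i) and (iii) hold.

In the situation of (iv), $x$ belongs to every $L_\omega(l,m,n)$ containing $x'$. So $\kappa_l(\omega,x)\le\kappa_l(\omega,x')$ for all $l$. The inequality is strict for large $l$, because $f(\omega,x)<f(\omega,x')$. This proves (iv).

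In (ii) we may discard the first term and assume that all $x_j\in S_\omega$. Since $f(\omega,\cdot)$ is bounded from below, each $\kappa_l(\omega,\cdot)$ has a well-ordered range. By induction on $l$, $\kappa_l(\omega,x_j)$ equals a fixed pair $(m_l,n_l)$ for large $j$. The sequence $\sigma:=((m_l,n_l))$ satisfies $\sigma\le\kappa(\omega,x_j)$ for all $j$.

For each $l$ we have $d(x_j,u_{n_l})<2^{1-l}$ eventually, so $(x_j)$ is Cauchy. Its limit $x$ lies in all the closed sets $L_\omega(l,m_l,n_l)$. Hence $\kappa(\omega,x)\le\sigma$, which gives (ii). □

The remaining argument follows the scheme of minimax, sampling and recursion used for finite elections in [11] and [3]. The additional step is the passage to infinite, noncompact $X$.

**Lemma 10** *Let $r:\Omega\times X\to[0,1]$ satisfy (i) and (ii) of Lemma 9. Let $\nu$ be a measure on $\Sigma$ of finite mass $W>0$, and let $q\ge2$ be an integer. There are a measurable $\theta:\Omega\to[0,1]$ and a nonempty $C\subset X$ with $|C|\le6q$ such that*
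$$\nu\{r(\cdot,x)<\theta\}\le\frac{eW}q\quad\forall x\in X,\qquad\nu\Big\{\min_{c\in C}r(\cdot,c)>\theta\Big\}\le\frac W{16}. \tag{15}$$

Proof. For a finitely supported probability $p$ on $X$ put
$$G_p(\omega,t):=p\{c\mid r(\omega,c)>t\},\qquad\Psi(p,x):=\int_\Omega G_p(\omega,r(\omega,x))^{q-1}\,d\nu .$$
Among $q$ independent draws from $p$, the first has a strictly smaller value of $r(\omega,\cdot)$ than all the others with probability at most $1/q$. Hence $\sum_xp(x)\Psi(p,x)\le W/q$. On the probabilities carried by a nonempty finite set $S$, the function $\Psi(\cdot,x)$ is convex and continuous. The minimax theorem therefore gives such a probability $p$ with
$$\Psi(p,x)\le W/q\qquad\forall x\in S. \tag{16}$$

Let $\mathcal G$ be the closure of the convex set of all $G_p$ in $L^2(\Omega\times[0,2],\nu\otimes dt)$. It is weakly compact. For $x\in X$ and $0<s\le1$, the functional
$$\Phi_{x,s}(G):=\int_\Omega\Big(\frac1s\int_{r(\omega,x)}^{r(\omega,x)+s}G(\omega,t)\,dt\Big)^{q-1}d\nu$$
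is convex and norm continuous on $\mathcal G$. Also $\Phi_{x,s}(G_p)\le\Psi(p,x)$, because $G_p$ is nonincreasing in $t$. By (16), the weakly closed sets $\{\Phi_{x,s}\le W/q\}$ have the finite intersection property. So some $G\in\mathcal G$ lies in all of them.

Choose $p_n$ with $G_{p_n}\to G$ almost everywhere, and use the representative $G:=\limsup_nG_{p_n}$. It is nonincreasing in $t$ and vanishes for $t\ge1$. The function
$$\theta(\omega):=\inf\{t\ge0\mid G(\omega,t)\le1-1/q\}$$
is measurable, since the infimum may be taken over rational $t$. If $r(\omega,x)+s<\theta(\omega)$, the integrand of $\Phi_{x,s}(G)$ is at least $(1-1/q)^{q-1}\ge1/e$. Letting $s\downarrow0$ gives the first inequality in (15). Moreover,
$$\liminf_np_n\{c\mid r(\omega,c)\le t\}\ge1/q\qquad\forall\omega\in\Omega,\ t>\theta(\omega), \tag{17}$$
and this persists along subsequences.

Since $(1-1/q)^{3q}<e^{-3}<1/16$, we can fix $\varepsilon\in(0,1/q)$ with $(1-1/q+\varepsilon)^{3q}<1/16$. Call $u\in X$ *heavy* for $(p_n)$ if $\liminf_np_n(B(u,\varrho))\ge\varepsilon$ for all $\varrho>0$. There are at most $1/\varepsilon$ heavy points, and they remain heavy for subsequences. Pass to a subsequence with the largest possible number of heavy points. Then each point $u$ that is not heavy satisfies
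$$\limsup_np_n(B(u,\varrho))\le\varepsilon\quad\text{for some }\varrho>0, \tag{18}$$
since otherwise $u$ would be heavy for a diagonal subsequence.

Choose disjoint balls centered at the heavy points. Let $T:X\to X$ send each of these balls to its center and fix all other points. Put
$$\gamma_n(\omega):=p_n\{c\mid\min\{r(\omega,c),r(\omega,Tc)\}\le\theta(\omega)\}.$$
These functions are measurable. We claim that
$$\liminf_n\gamma_n(\omega)\ge1/q-\varepsilon\qquad\forall\omega\in\Omega. \tag{19}$$

Fix $\omega$, and let $E_t:=\{c\mid\theta(\omega)<r(\omega,c)\le t\}$ for $t>\theta(\omega)$. If some $E_t$ is empty, (17) gives (19). Otherwise there are sequences $(c_j)$ with $r(\omega,c_j)$ strictly decreasing to $\theta(\omega)$. By (ii) each of them converges. Any two have subsequences that interlace into a third such sequence, so all have the same limit $u$, and $r(\omega,u)\le\theta(\omega)$. It follows that every ball centered at $u$ contains some $E_t$.

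If $u$ is heavy, choose $t$ with $T(E_t)=\{u\}$. Then $\gamma_n(\omega)\ge p_n\{r(\omega,\cdot)\le t\}$. If $u$ is not heavy, use (18) to choose $t$ with $\limsup_np_n(E_t)\le\varepsilon$, and note that $\gamma_n(\omega)\ge p_n\{r(\omega,\cdot)\le t\}-p_n(E_t)$. In both cases (17) gives (19).

By (19) and Fatou's lemma, $\int(1-\gamma_n)^{3q}d\nu\le W/16$ for some $n$. Draw $c_1,\dots,c_{3q}$ independently from this $p_n$, and let $C$ consist of the points $c_j$ and $Tc_j$. The last integral is the expectation of $\nu\{\min_{c\in C}r(\cdot,c)>\theta\}$. So some outcome satisfies the second inequality in (15). □

Proof of Theorem 8. Take $r$ from Lemma 9. We show that, for every measure $\nu$ on $\Sigma$ of finite mass $W$ and every $\alpha>0$, there is $C\subset X$ with
$$|C|\le40W/\alpha,\qquad\nu\{\omega\mid r(\omega,x)<r(\omega,c)\ \ \forall c\in C\}\le\alpha\quad\forall x\in X. \tag{20}$$
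We use induction on an integer $s\ge0$ with $W/\alpha\le4^s$. If $W\le\alpha$, take $C=\emptyset$.

Otherwise apply Lemma 10 with $q:=\lceil4W/\alpha\rceil\le5W/\alpha$. This gives $\theta$ and a set $C_1$ with $|C_1|\le30W/\alpha$. The set $\Omega':=\{\min_{c\in C_1}r(\cdot,c)>\theta\}$ has measure at most $W/16$. The induction hypothesis applies to the restriction of $\nu$ to $\Omega'$, with $\alpha/4$ in place of $\alpha$. It gives a set $C_2$ with $|C_2|\le10W/\alpha$.

Put $C:=C_1\cup C_2$. The part of the set in (20) inside $\Omega'$ has measure at most $\alpha/4$. The part outside $\Omega'$ is contained in $\{r(\cdot,x)<\theta\}$, so it has measure at most $eW/q<3\alpha/4$. This proves (20).

Now take $\nu=\mu$, and let $\bar x(\omega)$ be the first minimizer of $r(\omega,\cdot)$ in a fixed enumeration of $C\cup\{x_0\}$. This map is measurable. Since $r(\omega,\bar x(\omega))\le r(\omega,x_0)<1$, we have $\bar x(\omega)\in S_\omega$, which is the first assertion. The second follows from Lemma 9(iv) and (20). □

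**Remark 6** By Proposition 5 and (2), at least $2/\alpha-1$ points are needed in general. So the order $1/\alpha$ in Theorem 8 is optimal.

**Remark 7** Let $X$ be separable, $g:X\to Y$ and $k^0\in K$. Let $\mu$ be a probability on a set $\Omega\subset\{y^*\in K^+\mid y^*(k^0)=1\}$ for which the evaluations $y^*\mapsto y^*(y)$ are measurable. If $y^*\circ g$ is l.s.c. and bounded from below for each $y^*\in\Omega$, Theorem 8 applies to $f(y^*,x):=y^*(g(x))$. This gives a vector EVP with perturbation $d(x,x')k^0$ and at most $1+40/\alpha$ points, in which every competitor improves a set of functionals of measure at most $\alpha$.
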